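# Using each random number twice makes frequentist multiple imputation proper for Cox regression

Claude

*Autonomous unpublished manuscript*

**Abstract**
Frequentist multiple imputation fills in missing covariates from a model evaluated at a point estimate, and Rubin's variance formula is then too small. We ask whether this can be corrected merely by changing how random numbers are reused when the imputation is iterated. It can: every subject should use its random numbers in two consecutive iterations, with the two halves of the sample renewing theirs in turn. Rubin's formula is then asymptotically exact for both the regression parameter and the cumulative baseline hazard of the Cox model, without a prior, a parameter draw or a bootstrap. No other stationary pattern of reuse has this property. Reusing random numbers calls for stochastic equicontinuity. We prove that for a binary covariate no simulation scheme provides it, even on root-$n$ neighborhoods, which answers a question of Eriksson, Martinussen and Nielsen. It does hold on the set of possible Breslow estimators, because these are convex in the number of events.

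**Keywords** Common random numbers · Missing covariates · Rubin's rules · Semiparametric · Stochastic EM

## 1 Introduction

In the Cox model (Cox 1972), a subject with covariates $X$ has hazard

$$\alpha(t\mid X=x)=\alpha(t)\exp(\beta^\top x),\tag{1}$$

with $\alpha$ unspecified. When parts of $X$ are missing, it is common to impute them several times, fit (1) to each completed data set, and pool the results by the rules of Rubin (1987). These rules require the imputations to be proper: their variation must reflect the uncertainty about the parameters of the imputation model. The usual way to achieve this is to draw the parameters from a posterior distribution (Tanner and Wong 1987) or from a bootstrap distribution (Efron 1994). For an imputation model compatible with (1), such as that of Bartlett et al. (2015), the parameters include the entire cumulative baseline hazard.

Frequentist imputation uses a point estimate instead. It is improper, and the literature has responded by replacing the variance formula. Alternatives are given by Wang and Robins (1998), Robins and Wang (2000) and von Hippel and Bartlett (2021); see Yu et al. (2026) for recent work in this direction. For the Cox model, Eriksson et al. (2020) proved asymptotic normality and constructed a variance estimator from the influence function of the initial estimator. In their simulations Rubin's formula was too small by as much as 72%. They also proposed iterating the imputation, with new random numbers each time. Zhang and Li (2026) study an iteration with a diverging number of covariates, using posterior draws for the covariate models and assuming that the population version of the iteration contracts.

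For parametric models, iterated imputation has two classical forms. Stochastic EM renews all random numbers at every step (Celeux and Diebolt 1985; Nielsen 2000a), whereas simulated EM never renews them (Ruud 1991). They are compared by Wang and Robins (1998) and Nielsen (2000b). The second form meets an obstacle in the Cox model. If random numbers are reused, the current estimate depends on the numbers that are about to be used with it, so an expansion uniform in the parameter is needed. But Eriksson et al. (2020, Sect. A.7) observed that the imputed score process is not stochastically equicontinuous when a binary covariate is simulated in the obvious way. They left open whether some other simulation scheme avoids this.

In this paper we ask whether some pattern of reuse makes the iterated frequentist imputations proper. We find the limit distribution for a general pattern, and show that Rubin's formula is asymptotically exact when each random number is used twice and the renewals are staggered. After a fixed number of iterations, its only error is the variance inherited from the initial estimator, which decays geometrically. We also show that no simulation scheme restores equicontinuity, and explain why the iteration is nevertheless unaffected.

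The algebra behind the exactness has a precedent in numerical analysis. The Langevin integrator of Leimkuhler and Matthews (2013) uses each Gaussian increment in two consecutive steps and has the correct stationary variance for Gaussian targets; see also Leimkuhler et al. (2014). We are not aware of an earlier use of such a device to obtain proper imputations, even in parametric models.

## 2 Iterated imputation with reused random numbers

We use the model of Eriksson et al. (2020). The full data are $n$ independent copies of $Z=(T,\Delta,X)$, where $T\le\tau$ is the follow-up time and $\Delta$ the event indicator. The covariates have density $p_X(x,\theta)$, which may be conditional on those that are always observed. The parameter is $\phi=(\beta,A,\theta)$, where $A(t)=\int_0^t\alpha(s)\,ds$, and its true value is $\phi_0$. We write $\phi(t)=\{\beta,A(t),\theta\}$.

The observed record $O$ consists of $T$, $\Delta$, the missingness pattern and the observed part of $X$. Data are missing at random. On the set of $x$ compatible with $O$, the density of $X$ given $O$ is then

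$$p\{x\mid O,\phi(T)\}\propto\exp\{\Delta\beta^\top x-A(T)\exp(\beta^\top x)\}\,p_X(x,\theta).\tag{2}$$

A *sampler* is a function $x(O,\eta,U)$ which has density $p(\cdot\mid O,\eta)$ when $U$ is a *stream* of random numbers. Rejection sampling is an example.

Let $U_{ij\nu}$ be independent streams, independent of the data, indexed by subject $i$, chain $j=1,\dots,m$ and a label $\nu$. A *schedule* is a nonrandom array of labels $\nu_i(r)$, $r=0,1,\dots$, telling subject $i$ which stream to use $r$ steps before the last one. Every chain starts at the same initial estimator, $\hat\phi_j^{(0)}=\hat\phi^I$, and repeats the following for $k=1,\dots,K$.

1. Impute $X_{ij}^{(k)}=x\{O_i,\hat\phi_j^{(k-1)}(T_i),U_{ij\nu_i(K-k)}\}$ for all $i$.
2. From these completed data compute $\hat\phi_j^{(k)}$, consisting of the partial likelihood estimator, the Breslow estimator and the maximum likelihood estimator of $\theta$.

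The data sets from the last step are the $m$ imputations. We put $\hat\phi_j=\hat\phi_j^{(K)}$ and $\hat\phi=m^{-1}\sum_j\hat\phi_j$. Unlike in the iteration of Eriksson et al. (2020), the chains are pooled only at the end.

We suppose that the reuse frequencies

$$\rho(r,s)=\lim_{n\to\infty}n^{-1}\#\{i\le n:\nu_i(r)=\nu_i(s)\}$$

exist. Stochastic EM has $\rho(r,s)=I(r=s)$, and simulated EM has $\rho\equiv1$. We propose the *staggered schedule*

$$\nu_i(r)=\lfloor(r+i)/2\rfloor,\qquad\text{for which}\qquad\rho(r,s)=I(r=s)+\tfrac12I(|r-s|=1).\tag{3}$$

Thus odd- and even-numbered subjects take turns receiving a new seed. All missing values are imputed again at every step, using the current estimate.

## 3 Asymptotics

Let $N(t)=I(T\le t,\Delta=1)$, $Y(t)=I(T\ge t)$ and $M(t)=N(t)-\int_0^tY\exp(\beta_0^\top X)\,dA_0$. Put $s_k(t)=E\{Y(t)X^{\otimes k}\exp(\beta_0^\top X)\}$ and $e=s_1/s_0$. The full-data efficient score for $\beta$ is $S^F_{\rm eff}=\int_0^\tau(X-e)\,dM$, with variance $I^F$. The score for $\theta$ is $\dot\ell(X)$, with variance $I_\theta$.

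Parameters are regarded as elements of the space $\mathbb B$ of triples $v=(v_\beta,v_A,v_\theta)$ with $v_A$ càdlàg on $[0,\tau]$, normed by $\|v\|=|v_\beta|+\|v_A\|_\infty+|v_\theta|$. The full-data estimator has the $\mathbb B$-valued influence function $\psi$ given by

$$\psi_\beta=(I^F)^{-1}S^F_{\rm eff},\qquad\psi_A(t)=\int_0^t\frac{dM}{s_0}-\psi_\beta^\top\int_0^te\,dA_0,\qquad\psi_\theta=I_\theta^{-1}\dot\ell(X).$$

Let $\mathbb H\subset\mathbb B$ consist of those $h$ for which $h_A=\int_0^\cdot a\,dA_0$ with $a\in L_2(A_0)$. The full-data score in the direction $h$ is

$$\mathcal Sh=\int_0^\tau(h_\beta^\top X+a)\,dM+h_\theta^\top\dot\ell(X)=\Delta a(T)+g(Z)^\top h(T),$$

where $g(Z)=\{XM(\tau),-\exp(\beta_0^\top X),\dot\ell(X)\}$. We give $\mathbb H$ the inner product $\langle h,h'\rangle=E(\mathcal Sh\,\mathcal Sh')$.

For a function $f$ of $Z$, write $f^\circ=f-E(f\mid O)$. For $v\in\mathbb B$ define

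$$Dv=g^{\circ\top}v(T),\qquad Fv=E(\psi^\circ Dv).$$

The operator $F$ is the fraction of missing information (cf. Dempster et al. 1977). By Lemma 1, its restriction to $\mathbb H$ is self-adjoint and nonnegative, and $\|F\|_{\mathbb H}<1$.

We consider functionals

$$Lv=l_\beta^\top v_\beta+\int v_A\,d\mu+l_\theta^\top v_\theta,\tag{4}$$

with $\mu$ a finite signed measure on $[0,\tau]$. These include the regression coefficients, the values $A(t)$, and the linearizations of survival probabilities. Let $h_L\in\mathbb H$ be determined by $Lh=\langle h_L,h\rangle$ for all $h\in\mathbb H$. The full-data asymptotic variance is $W_L=\langle h_L,h_L\rangle$.

Two cases are treated.

**(i)** $K$ is fixed, and $\hat\phi^I$ is regular and asymptotically linear with influence function $q(O)$.

**(ii)** $K\to\infty$ at most polynomially in $n$. Either $\hat\phi^I$ is $n^{1/2}$-consistent, or it is merely consistent and $K/\log n\to\infty$.

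In case (ii), formulas for limits are read with $K=\infty$, and terms involving $q$ are omitted. Sums over $r$, $s$ and $d$ start at zero. Finally, $Z_{ijr}$ denotes the record imputed with the true parameter and the stream $U_{ij\nu_i(r)}$.

**Theorem 1** *Let the assumptions in the appendix hold and let $m$ be fixed. In both cases and for any schedule,*

$$n^{1/2}(\hat\phi_j-\phi_0)=n^{-1/2}\sum_{i=1}^n(\xi_i+\varepsilon_{ij})+o_P(1)\quad\text{in }\mathbb B,\tag{5}$$

*where*

$$\xi_i=F^Kq(O_i)+\sum_{r<K}F^rE(\psi\mid O_i),\qquad\varepsilon_{ij}=\sum_{r<K}F^r\psi^\circ(Z_{ijr}).$$

*These $m$ processes converge jointly to $(G+G_j)_{j\le m}$, where $G,G_1,\dots,G_m$ are independent, tight, centered Gaussian elements of $\mathbb B$ with*

$$V_L:=\operatorname{var}(LG)=\sum_{d<2K}\langle h_L,F^dh_L\rangle+\operatorname{var}(LF^Kq),\tag{6}$$

$$B_L:=\operatorname{var}(LG_j)=\sum_{r,s<K}\rho(r,s)\langle h_L,F^{r+s+1}h_L\rangle.\tag{7}$$

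***Remark 1*** The observed-data information in the direction $h$ is $\langle h,(1-F)h\rangle$. In case (ii),

$$V_L=\langle h_L,(1-F)^{-1}h_L\rangle=\sup_{h\ne0}\frac{(Lh)^2}{\langle h,(1-F)h\rangle},$$

which is the semiparametric information bound.

***Remark 2*** With $K=1$, (5) shows that the ordinary frequentist multiple-imputation estimator is asymptotically linear in the data and the streams. This holds for discrete covariates too, provided the sampler satisfies Assumption 5.

## 4 Estimation of the variance

Let $\hat W_L$ be the average over the $m\ge2$ completed data sets of the usual full-data estimator of $W_L$. For a regression coefficient, that estimator is a diagonal entry of the inverse observed information per subject. Rubin's estimator of the variance of $n^{1/2}L\hat\phi$ is

$$\hat V_L=\hat W_L+\Big(1+\frac1m\Big)\frac n{m-1}\sum_{j=1}^m(L\hat\phi_j-L\hat\phi)^2.$$

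**Theorem 2** *Under the conditions of Theorem 1, $n^{1/2}L(\hat\phi-\phi_0)$ and $\hat V_L$ converge jointly to independent variables distributed as*

$$N(0,V_L+B_L/m)\qquad\text{and}\qquad W_L+(1+1/m)B_L\,\chi^2_{m-1}/(m-1).$$

*The asymptotic bias of $\hat V_L$ is therefore $W_L+B_L-V_L$. For the staggered schedule,*

$$W_L+B_L-V_L=\begin{cases}-\operatorname{var}(LF^Kq)&\text{in case (i)},\\0&\text{in case (ii)}.\end{cases}\tag{8}$$

*For the staggered schedule in case (ii), suppose instead that $m\to\infty$ at most polynomially in $n$, and that $W_L>0$. Then $\hat V_L$ converges in probability to the information bound $V_L$, and*

$$n^{1/2}L(\hat\phi-\phi_0)/\hat V_L^{1/2}\to N(0,1)\quad\text{in distribution}.$$

The identity (8) can be read off from (6) and (7). The target variance corresponds to the series $1+F+F^2+\cdots$. The within-imputation variance supplies the first term. The terms of (7) with $r=s$ supply the odd powers of $F$. Each even power is supplied by two covariances between consecutive steps, both with weight one half.

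***Remark 3*** For any $\lambda\in(\|F\|_{\mathbb H},1)$, the bias in (8) is $O(\lambda^{2K})$. If the probability of a complete record given $Z$ is at least $\pi$, then $\|F\|_{\mathbb H}\le1-\pi$; see Assumption 4.

***Remark 4*** In case (ii), the bias is $-\langle h_L,F^2(1-F^2)^{-1}h_L\rangle$ if the random numbers are always renewed, and $\langle h_L,F^2(1-F)^{-2}h_L\rangle$ if they are never renewed. Unless $Fh_L=0$, the two classical algorithms therefore err in opposite directions. Their variances have the same form as in the parametric theory cited in the introduction.

The next result shows how little freedom there is in the schedule.

**Theorem 3** *In case (ii), a schedule gives $W_L+B_L=V_L$ for all $L$ and all models satisfying the assumptions if and only if*

$$\sum_{r+s=d}\rho(r,s)=1\qquad(d=0,1,\dots).\tag{9}$$

*This condition is necessary even if only regression coefficients are considered. Under (9), the proportion of subjects using the same stream at any three given steps tends to zero. If moreover $\rho(r,s)$ depends only on $|r-s|$, then $\rho$ is given by (3).*

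The completed data sets may also be used for statistics other than $\hat\phi_j$. Let $f(Z)$ be bounded and uniformly Lipschitz in $x$, let $\hat f_j$ be its average in the $j$th completed data set, and put $h_f=E(f^\circ\psi^\circ)\in\mathbb H$.

**Theorem 4** *For the staggered schedule in case (ii), with $m$ fixed, the variables $n^{1/2}(\hat f_j-Ef)$ converge jointly to $G^f+G^f_j$, $j\le m$, where $G^f,G_1^f,\dots,G_m^f$ are independent centered Gaussian variables with*

$$\operatorname{var}(G^f)=\operatorname{var}\big[E\{f+\mathcal S(1-F)^{-1}h_f\mid O\}\big],\qquad\operatorname{var}(G^f_j)=E(f^\circ)^2+\langle h_f,(1-F)^{-1}h_f\rangle.$$

In a parametric model, the same formulas describe Bayesian imputation. The term $E(f^\circ)^2$ is the imputation noise at a fixed parameter. The last term is the contribution of an independent parameter draw whose covariance is the inverse observed-data information. Here it arises although no parameter is drawn.

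## 5 Stochastic equicontinuity

Theorem 1 cannot be proved by an expansion that is uniform over a full neighborhood of $\phi_0$, however the imputations are simulated.

Let $X$ be a single binary covariate with $\theta_0=pr(X=1)\in(0,1)$, missing completely at random with probability $z\in(0,1)$. Fix $m$. For each $\phi$, let $Z_{i1}(\phi),\dots,Z_{im}(\phi)$ be imputations with conditional distribution (2), computed from $O_i$ and a stream $U_i$ by a rule common to all subjects. The rule may depend on $n$ and on the whole function $A$, and no smoothness is required. Put

$$\mathbb G_n(\phi)=n^{-1/2}\sum_{i=1}^nm^{-1}\sum_{j=1}^m\big[S^F_{\rm eff}\{Z_{ij}(\phi)\}-ES^F_{\rm eff}\{Z_{ij}(\phi)\}\big].$$

**Theorem 5** *Let Assumptions 1 and 2 hold, and let $\beta_0\ne0$. There are $c>0$ and finite sets $\mathcal K_n$ of parameters $(\beta_0,A,\theta_0)$, with $A$ strictly increasing, continuously differentiable and $\|A-A_0\|_\infty\le n^{-1/2}$, such that every such simulation scheme satisfies*

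$$\liminf_{n\to\infty}pr\Big\{\max_{\phi\in\mathcal K_n}|\mathbb G_n(\phi)-\mathbb G_n(\phi_0)|\ge c\Big\}\ge c.$$

The obstruction is that increasing functions have entropy of order $\epsilon^{-1}$. The iteration, however, can reach only a small part of this class. Risk sets shrink over time, so the successive jumps of a Breslow estimator increase, whatever values have been imputed. The estimator is therefore a convex function of the observed number of events. Such functions have entropy of order $\epsilon^{-1/2}$, and this is small enough (Lemmas 3–5).

## 6 Example: a binary covariate without effect

Consider the model of Sect. 5 with $\beta_0=0$, and let $L\phi=\beta$. Write $R$ for the indicator that $X$ is missing. Then $R$, $X$ and $(T,\Delta)$ are independent, and

$$\psi_\beta^\circ=R(X-\theta_0)M(\tau)/I^F,\qquad Dv=R\{(X-\theta_0)M(\tau)v_\beta+\dot\ell(X)v_\theta\}.$$

Since $EM(\tau)=0$, we obtain

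$$LF=zL,\qquad\langle h_L,F^dh_L\rangle=z^dW_L.\tag{10}$$

Start from the complete-case estimator, which has variance $W_L/(1-z)$. By (6), $V_L=W_L/(1-z)$ for every $K$. Table 1 gives $(W_L+B_L)/V_L$, the ratio of Rubin's estimate to the true variance when $n$ and $m$ are large.

**Table 1** Limiting ratio of Rubin's variance estimate to the true variance

| Scheme | Ratio | $z=0.3$ | $z=0.5$ | $z=0.7$ | $z=0.9$ |
|---|---|---|---|---|---|
| No iteration, $K=1$ | $1-z^2$ | 0.91 | 0.75 | 0.51 | 0.19 |
| Always renewed, $K=\infty$ | $1-z^2/(1+z)$ | 0.93 | 0.83 | 0.71 | 0.57 |
| Never renewed, $K=\infty$ | $1+z^2/(1-z)$ | 1.13 | 1.50 | 2.63 | 9.10 |
| Staggered, $K=5$ | $1-z^{10}$ | 1.00 | 1.00 | 0.97 | 0.65 |
| Staggered, $K=20$ | $1-z^{40}$ | 1.00 | 1.00 | 1.00 | 0.99 |

The entries are evaluations of the limit formulas. All our results are first-order statements for a correctly specified model, and we have not studied small samples.

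# A Appendix

## A.1 Assumptions

**Assumption 1** The point $(\beta_0,\theta_0)$ is interior to a compact convex set $\mathcal B\times\Theta$. The function $A_0$ is continuously differentiable and strictly increasing, with $A_0(0)=0$. Follow-up ends at $\tau$, and $pr(T=\tau)>0$.

**Assumption 2** The covariates take values in a bounded set and are missing at random. Given the covariates that are always observed, the censoring time is independent of the event time and the other covariates. Neither mechanism involves $\phi$.

**Assumption 3** The function $\ell(x,\theta)=\log p_X(x,\theta)$ and its first three derivatives in $\theta$ are bounded and uniformly Lipschitz in $x$. The unique maximizer of $E\ell(X,\theta)$ over $\Theta$ is $\theta_0$. Both $I^F$ and $I_\theta$ are invertible.

**Assumption 4** If $h\in\mathbb H$ and $E(\mathcal Sh\mid O)=0$ almost surely, then $h=0$.

This holds whenever a complete record has positive probability given $Z$, because $E\{E(\mathcal Sh\mid O)^2\}\ge E\{pr(\text{complete}\mid Z)(\mathcal Sh)^2\}$. Together with (12) below, the same inequality gives the bound in Remark 3.

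**Assumption 5** There is a constant $C$ such that, for all $o$, $\eta$ and $\epsilon>0$,

$$E\sup_{|\eta'-\eta|\le\epsilon}|x(o,\eta',U)-x(o,\eta,U)|\le C\epsilon.$$

Here $\eta,\eta'\in\mathcal B\times[0,A_0(\tau)+1]\times\Theta$, and the supremum is measurable.

Inversion satisfies this for a covariate with finitely many values. So does rejection sampling, if the proposals satisfy the same bound and the acceptance probability is Lipschitz in $(x,\eta)$ and at least some $\pi_0>0$. To see this, note that for every $\eta'$ sampling has stopped by the first trial whose uniform variable is below $\pi_0$. In each trial, the expected variation of the proposal over the ball is $O(\epsilon)$, and so is the probability that the acceptance decision varies. Wald's identity then gives the bound. Under Assumptions 2 and 3, proposals from the covariate model at a fixed $\theta$ always qualify.

**Assumption 6** The initial estimator is a function of the observed data, and $\hat A^I$ is nonnegative, nondecreasing and right-continuous. In case (i), $n^{1/2}(\hat\phi^I-\phi_0)=n^{-1/2}\sum_iq(O_i)+o_P(1)$ has a tight Gaussian limit in $\mathbb B$, where $Eq=0$ and $E\|q\|^2<\infty$. Regularity means that $E(Lq\,\mathcal Sh)=Lh$ for all $h\in\mathbb H$ and all $L$ of the form (4).

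The algorithm may be defined arbitrarily if an estimator fails to exist or leaves the range in Assumption 5. The proofs show that the probability of this tends to zero.

## A.2 Lemmas

Constants $c,C>0$ may change from line to line. An event has *overwhelming probability* if its complement has probability $O(n^{-\gamma})$ for every $\gamma$.

**Lemma 1**

*(a) The space $\mathbb H$ is a Hilbert space, continuously embedded in $\mathbb B$. The variable $\psi^\circ$ is bounded in $\mathbb H$, and $\langle h,\psi^\circ\rangle=Dh=(\mathcal Sh)^\circ$ for $h\in\mathbb H$.*

*(b) The operator $F:\mathbb B\to\mathbb H$ is bounded. On $\mathbb H$ it is the covariance operator of $\psi^\circ$, and $\|F\|_{\mathbb H}<1$. For $\lambda\in(\|F\|_{\mathbb H},1)$ and $v\in\mathbb B$, $\|F^rv\|\le C\lambda^r\|v\|$.*

*(c) If $L$ has the form (4), so does $LF^r$. Its representer is $F^rh_L$, and $LF^r\psi=\mathcal SF^rh_L$.*

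***Proof*** The decomposition $\mathcal Sh=h_\beta^\top S^F_{\rm eff}+\int(a+h_\beta^\top e)\,dM+h_\theta^\top\dot\ell$ is orthogonal. Hence

$$\|h\|_{\mathbb H}^2=h_\beta^\top I^Fh_\beta+\int_0^\tau(a+h_\beta^\top e)^2s_0\,dA_0+h_\theta^\top I_\theta h_\theta.\tag{11}$$

As $s_0\ge s_0(\tau)>0$, this norm is equivalent to $|h_\beta|+\|a\|_{L_2(A_0)}+|h_\theta|$. The jump part of $\psi_A$ is a function of $O$ and cancels from $\psi_A^\circ$. Thus $\psi_A^\circ$ has the bounded $A_0$-density

$$-Y\{\exp(\beta_0^\top X)\}^\circ/s_0-e^\top\psi_\beta^\circ.$$

Inserting this in the bilinear form of (11) gives $\langle h,\psi^\circ\rangle=(\mathcal Sh)^\circ$. This equals $Dh$ because $\Delta a(T)$ is observed, which proves (a).

Since $|Dv|\le C\|v\|$, the map $F:\mathbb B\to\mathbb H$ is bounded. On $\mathbb H$ we have $Fh=E(\psi^\circ\langle h,\psi^\circ\rangle)$. This covariance operator is self-adjoint, nonnegative and of trace class, so its norm is an eigenvalue. Moreover,

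$$\langle h,(1-F)h\rangle=E\{E(\mathcal Sh\mid O)^2\}.\tag{12}$$

By Assumption 4, that eigenvalue is less than one. Factoring $F^r$ through $\mathbb H$ completes (b).

For (c), put $\bar\mu(t)=\mu[t,\tau]$ and $\tilde l=l_\beta-\int\bar\mu e\,dA_0$. By (11), $h_L$ is given by

$$h_\beta=(I^F)^{-1}\tilde l,\qquad a+h_\beta^\top e=\bar\mu/s_0,\qquad h_\theta=I_\theta^{-1}l_\theta.$$

Therefore $\mathcal Sh_L=\tilde l^\top\psi_\beta+\int(\bar\mu/s_0)\,dM+l_\theta^\top\psi_\theta=L\psi$, and

$$W_L=\tilde l^\top(I^F)^{-1}\tilde l+\int_0^\tau\frac{\bar\mu^2}{s_0}\,dA_0+l_\theta^\top I_\theta^{-1}l_\theta.\tag{13}$$

The functional $LFv=E\{(L\psi^\circ)g^{\circ\top}v(T)\}$ has the form (4). By self-adjointness its representer is $Fh_L$. Induction on $r$ finishes the proof. □

**Lemma 2** *Let $(T_i,w_i)$ be independent and identically distributed with $w_i$ bounded, and put $\Xi_n(t)=n^{-1}\sum_iw_iY_i(t)-E\{wY(t)\}$. With overwhelming probability, $\|\Xi_n\|_\infty\le Cn^{-1/2}\log n$ and*

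$$\Big|\int_J\Xi_n\,dH\Big|\le C\big(n^{-1/6}\|H\|_\infty+n^{-2/3}\|H\|_{\rm var}\big)\log n$$

*simultaneously for all intervals $J\subset[0,\tau]$ and all right-continuous $H$ with $H(0-)=0$ and finite total variation $\|H\|_{\rm var}$.*

***Proof*** Partition $[0,\tau]$ into $O(n)$ intervals, each of which is a point or has $T$-probability at most $1/n$. Apply Bernstein's inequality to the $O(n^2)$ unions of consecutive cells, and to the number of observations in each cell. With overwhelming probability, every interval $J$ then satisfies

$$\Big|n^{-1}\sum_iw_iI(T_i\in J)-E\{wI(T\in J)\}\Big|\le C\big[\{pr(T\in J)/n\}^{1/2}\log n+n^{-1}\log^2n\big].$$

This gives the first claim.

Now take a partition into $O(n^{1/3})$ intervals, each a point or of probability at most $n^{-1/3}$. On each cell, $\Xi_n$ oscillates by at most $Cn^{-2/3}\log n$. Replacing $\Xi_n$ by one of its values on each cell changes the integral by at most $Cn^{-2/3}\|H\|_{\rm var}\log n$. The integral of the resulting step function is at most $Cn^{1/3}\|\Xi_n\|_\infty\|H\|_\infty$ in absolute value. □

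Let $\bar N=n^{-1}\sum_iN_i$. Let $\mathcal A_n$ be the set of functions $\Gamma\circ\bar N$, where $\Gamma$ is convex and nondecreasing on $[0,1]$, vanishes at zero, and has Lipschitz constant at most $2/s_0(\tau)$. This set depends only on the observed data. For a completed data set, write $S_k(t,\beta)=n^{-1}\sum_iY_i(t)X_i^{\otimes k}\exp(\beta^\top X_i)$.

**Lemma 3** *The Breslow estimator from any completed data set with $S_0(\tau,\hat\beta)\ge s_0(\tau)/2$ belongs to $\mathcal A_n$. In the supremum norm, $\mathcal A_n$ has an $\epsilon$-net with at most $\exp(C\epsilon^{-1/2})$ elements.*

***Proof*** The event times $t_1<t_2<\cdots$ are almost surely distinct. Give $\Gamma$ the slope $1/S_0(t_l,\hat\beta)$ on $[(l-1)/n,l/n]$, and continue it linearly after the last event. These slopes are nondecreasing and at most $2/s_0(\tau)$, and $\Gamma\circ\bar N$ is the Breslow estimator.

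By Bronshtein (1976), a uniformly bounded and uniformly Lipschitz class of convex functions on $[0,1]$ has $\epsilon$-entropy at most $C\epsilon^{-1/2}$ in the supremum norm. Composition with $\bar N$ does not increase distances. □

Fix a small $\delta_0\in(0,1/2)$ such that $\mathcal B\times\Theta$ contains the ball of radius $2\delta_0$ around $(\beta_0,\theta_0)$. Define

$$\Phi_n=\{\phi:\|\phi-\phi_0\|\le\delta_0,\text{ and either }A\in\mathcal A_n\text{ or }\phi=\hat\phi^I\},$$

$$\omega_n(\delta)=\delta^2+n^{-1/10}\delta+n^{-3/5}.$$

In the next two lemmas, $U_1,\dots,U_n$ are independent streams, independent of the data, and $\mathbb P_n^\phi$ is the empirical measure of the records $Z_i(\phi)$ completed by $x\{O_i,\phi(T_i),U_i\}$. The $Z_i(\phi_0)$ are independent copies of $Z$. We abbreviate $\delta=\|\phi-\phi_0\|$.

**Lemma 4** *Let $f(Z)$ be bounded and uniformly Lipschitz in $x$, and let $f_t=Y(t)f$. With overwhelming probability, for all $\phi\in\Phi_n$ and $t\in[0,\tau]$,*

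$$\big|(\mathbb P_n^\phi-\mathbb P_n^{\phi_0})f_t-E\{f_tD(\phi-\phi_0)\}\big|\le C\omega_n(\delta).$$

***Proof*** Let $\bar f(O,\eta)$ be the mean of $f$ under $p(\cdot\mid O,\eta)$, and put

$$\Lambda_n(\phi,t)=(\mathbb P_n^\phi-\mathbb P_n^{\phi_0})f_t-n^{-1}\sum_iY_i(t)\big[\bar f\{O_i,\phi(T_i)\}-\bar f\{O_i,\phi_0(T_i)\}\big].$$

We first bound $\Lambda_n$ conditionally on the observed data. Take $\epsilon=n^{-3/5}$. By Lemma 3, $\Phi_n$ has an $\epsilon$-net with at most $\exp(Cn^{3/10})$ points, determined by the observed data and lying within $2\delta_0$ of $\phi_0$. As $t$ varies, there are at most $n+1$ different risk sets.

Fix a net point $\phi'$ and a risk set. The summands of $\Lambda_n(\phi',t)$ are independent, centered and bounded. By Assumption 5 their variances are at most $C\|\phi'-\phi_0\|$. The variables

$$\zeta_i=\sup_{|\eta-\phi'(T_i)|\le\epsilon}\big|x(O_i,\eta,U_i)-x\{O_i,\phi'(T_i),U_i\}\big|$$

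are independent and bounded, with means at most $C\epsilon$. By Bernstein's inequality, outside an event of probability $3\exp(-y)$,

$$|\Lambda_n(\phi',t)|\le C\{(\|\phi'-\phi_0\|y/n)^{1/2}+y/n\},\qquad n^{-1}\sum_i\zeta_i\le C(\epsilon+y/n).$$

Let $y$ be a large multiple of $n^{3/10}$, and take a union bound over net points and risk sets. If $\|\phi-\phi'\|\le\epsilon$, then $|\Lambda_n(\phi,t)-\Lambda_n(\phi',t)|\le C(n^{-1}\sum_i\zeta_i+\epsilon)$. Also, $(\delta n^{-7/10})^{1/2}\le n^{-1/10}\delta+n^{-3/5}$. Hence, with overwhelming probability, $|\Lambda_n(\phi,t)|\le C\omega_n(\delta)$ for all $\phi\in\Phi_n$ and all $t$.

It remains to treat the conditional mean. By (2) and Assumptions 2 and 3, $\bar f(O,\cdot)$ has bounded second derivatives, and its gradient at $\phi_0(T)$ is $w=E(fg^\circ\mid O)$. Up to $O(\delta^2)$, the term subtracted in $\Lambda_n$ is therefore

$$n^{-1}\sum_iY_i(t)w_i^\top(\phi-\phi_0)(T_i).$$

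Its population counterpart is $E\{f_tD(\phi-\phi_0)\}$. For a coordinate $H$ of $\phi-\phi_0$ and the matching coordinate of $w$, the difference between the two is

$$H(t)\Xi_n(t)+\int_{(t,\tau]}\Xi_n\,dH.$$

Here $\|H\|_\infty\le\delta$, and $\|H\|_{\rm var}\le C$ because $A$ and $A_0$ are monotone. Lemma 2 bounds the difference by $C\omega_n(\delta)$. □

For one full data set, the expansion below is classical (Andersen and Gill 1982; Lopuhaä and Nane 2013). We need it simultaneously for all the data sets that the iteration can produce from given streams.

**Lemma 5** *If $\delta_0$ is small enough, the following holds with overwhelming probability for all $\phi\in\Phi_n$. The full-data estimator $\Psi_n(\phi)$ computed from $\mathbb P_n^\phi$ exists, its hazard component belongs to $\mathcal A_n$, and*

$$\|\Psi_n(\phi)-\phi_0-F(\phi-\phi_0)-\mathbb P_n^{\phi_0}\psi\|\le C\omega_n(\delta),\qquad\|\mathbb P_n^{\phi_0}\psi\|\le Cn^{-1/2}\log n.$$

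*The plug-in estimator of (13) has error $O(\kappa)$, where $\kappa=\delta+n^{-1/2}\log n$.*

***Proof*** Apply Lemmas 2 and 4 to $\Delta$ and to the coordinates of $\Delta X$, $X^{\otimes k}\exp(\beta_0^\top X)$ for $k\le2$, and the first two derivatives of $\ell$ at $\theta_0$. The corresponding averages under $\mathbb P_n^\phi$, with or without the factor $Y(t)$, are within $C\kappa$ of their true means. Write $S_k=S_k(\cdot,\beta_0)$ and $N_0=\int_0^\cdot s_0\,dA_0$. Then $\|\bar N-N_0\|_\infty\le Cn^{-1/2}\log n$. Note that $\kappa^2\le C\omega_n(\delta)$.

We first show that, for any fixed function $w$ of bounded variation,

$$\sup_t\Big|\int_0^t(S_k-s_k)\,w\,d(\bar N-N_0)\Big|\le C\omega_n(\delta).\tag{14}$$

The function $H=\int_0^\cdot w\,d(\bar N-N_0)$ has total variation $O(1)$, and integration by parts gives $\|H\|_\infty\le Cn^{-1/2}\log n$. By Lemma 4, each coordinate of $S_k-s_k$ has the form

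$$\Xi_n(t)+E\{f_tD(\phi-\phi_0)\}+O\{\omega_n(\delta)\}.$$

By Lemma 2, the first term contributes $O(n^{-2/3}\log^2n)$ to the integral. The second has supremum and total variation $O(\delta)$, so by integration by parts it contributes $O(\delta n^{-1/2}\log n)$. The third contributes $O\{\omega_n(\delta)\}$. This proves (14).

The normalized partial likelihood score is

$$\mathcal U(\beta)=\mathbb P_n^\phi(\Delta X)-\int_0^\tau\frac{S_1(t,\beta)}{S_0(t,\beta)}\,d\bar N(t).$$

We have $\mathcal U(\beta_0)=O(\kappa)$ and $-\mathcal U'(\beta_0)=I^F+O(\kappa)$, and $\mathcal U''$ is bounded. For small $\delta_0$ and large $n$, the concave log partial likelihood therefore has a unique maximizer, and $\hat\beta-\beta_0=(I^F)^{-1}\mathcal U(\beta_0)+O(\kappa^2)$. Since $S_1/S_0-e=(S_1-eS_0)/s_0+O(\kappa^2)$,

$$\mathcal U(\beta_0)=\mathbb P_n^\phi S^F_{\rm eff}-\int_0^\tau\frac{(S_1-s_1)-e(S_0-s_0)}{s_0}\,d(\bar N-N_0)+O(\kappa^2).$$

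By (14), $\hat\beta-\beta_0=\mathbb P_n^\phi\psi_\beta+O\{\omega_n(\delta)\}$.

Next, $S_0(\tau,\hat\beta)=s_0(\tau)+O(\kappa)$, so Lemma 3 applies. Uniformly in time,

$$\frac1{S_0(\cdot,\hat\beta)}=\frac1{s_0}-\frac{S_0-s_0+s_1^\top(\hat\beta-\beta_0)}{s_0^2}+O(\kappa^2).$$

Integrate this against $\bar N$. In the second term, $\bar N$ may be replaced by $N_0$ at a cost of $O\{\omega_n(\delta)\}$, by (14) and integration by parts. This gives

$$\begin{aligned}\hat A(t)-A_0(t)&=\int_0^t\frac{d\bar N-S_0\,dA_0}{s_0}-(\hat\beta-\beta_0)^\top\int_0^te\,dA_0+O\{\omega_n(\delta)\}\\&=\mathbb P_n^\phi\psi_A(t)+O\{\omega_n(\delta)\}.\end{aligned}$$

For $\theta$, apply Lemmas 2 and 4 also to $\ell(\cdot,\theta)$ on a fixed, sufficiently fine, finite grid in $\Theta$. As $\ell$ is Lipschitz in $\theta$, for small $\delta_0$ this confines $\hat\theta$ to a neighborhood of $\theta_0$ on which the Hessian of $\mathbb P_n^\phi\ell$ is at most $-I_\theta/2$. Taylor's formula gives $\hat\theta-\theta_0=\mathbb P_n^\phi\psi_\theta+O(\kappa^2)$.

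Thus $\Psi_n(\phi)-\phi_0=\mathbb P_n^\phi\psi+O\{\omega_n(\delta)\}$. Apart from terms involving only $(T,\Delta)$, each coordinate of $\psi$ is a finite sum of integrals of the functions $f_t$ used above, against signed measures in $t$ of uniformly bounded mass. Lemma 4 therefore gives

$$(\mathbb P_n^\phi-\mathbb P_n^{\phi_0})\psi=E\{\psi D(\phi-\phi_0)\}+O\{\omega_n(\delta)\}.$$

The expectation equals $F(\phi-\phi_0)$ because $E(Dv\mid O)=0$. The bound on $\mathbb P_n^{\phi_0}\psi$ follows from the same representation, Lemma 2, the bound on $\bar N-N_0$, and $E\psi=0$.

Finally, the observed information for $\theta$ is $I_\theta+O(\kappa)$. The other ingredients of the plug-in estimator of (13) are integrals against $\bar N$ whose integrands are within $O(\kappa)$ of fixed functions of bounded variation. This gives the last claim. □

## A.3 Proof of Theorem 1

At any one step of any one chain, the $n$ streams in use are independent of each other and of the data. Lemma 5 therefore applies to that step. If $mK$ grows at most polynomially, a union bound shows that its conclusions hold at all steps of all chains with probability tending to one. No independence between steps is needed. We work on this event.

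Fix $\|F\|_{\mathbb H}<\lambda<\lambda_1<1$. By Lemma 1, $\|v\|_*=\sup_{r\ge0}\lambda^{-r}\|F^rv\|$ satisfies $\|v\|\le\|v\|_*\le C\|v\|$ and $\|Fv\|_*\le\lambda\|v\|_*$. Fix a chain $j$ and write $v_k=\hat\phi_j^{(k)}-\phi_0$. As long as $\hat\phi_j^{(k-1)}\in\Phi_n$,

$$v_k=Fv_{k-1}+n^{-1}\sum_i\psi(Z_{ij,K-k})+R_k,\qquad\|R_k\|_*\le C\omega_n(\|v_{k-1}\|_*).\tag{15}$$

Choose $\delta_1\le\delta_0$ so that $C(\delta_1+n^{-1/10})\le\lambda_1-\lambda$ for large $n$. If also $\|v_{k-1}\|_*\le\delta_1$, then

$$\|v_k\|_*\le\lambda_1\|v_{k-1}\|_*+Cn^{-1/2}\log n\le\delta_1,$$

and hence $\hat\phi_j^{(k)}\in\Phi_n$. By consistency, $\|v_0\|_*\le\delta_1$ with probability tending to one. Induction shows that (15) then holds for all $k\le K$, and that $\|v_k\|\le C(\lambda_1^k\|v_0\|+n^{-1/2}\log n)$. Consequently,

$$\Big\|\sum_{l=1}^kF^{k-l}R_l\Big\|\le C\big\{\lambda_1^k\|v_0\|(\|v_0\|+n^{-1/10})+n^{-3/5}\log n\big\}.\tag{16}$$

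In case (i), $\|v_0\|=O_P(n^{-1/2})$. In case (ii), $\lambda_1^K\|v_0\|=o_P(n^{-1/2})$. In both cases (16) is $o_P(n^{-1/2})$ for $k=K-1$ and $k=K$, uniformly over the chains. Solving (15) and writing $\psi=E(\psi\mid O)+\psi^\circ$ gives (5) with finite sums. In case (ii) the term $F^Kv_0$ is negligible.

For every $r$, the sum $n^{-1/2}\sum_i\psi^\circ(Z_{ijr})$ converges in $\mathbb H$ by the Hilbert space central limit theorem, and its second moment does not depend on $n$ or $r$. The process $n^{-1/2}\sum_iE(\psi\mid O_i)$ is asymptotically tight in $\mathbb B$, being the difference between the full-data process $n^{-1/2}\sum_i\psi(Z_i)$ and one such sum. By Lemma 1(b), the terms in (5) with $r\ge r_0$ thus contribute $O_P(\lambda^{r_0})$, uniformly in $r_0$. This permits extending the sums to infinity in case (ii). It also reduces weak convergence to the case of finitely many $r$. There, tightness has just been shown, and the finite-dimensional distributions converge by the Lindeberg theorem once we compute the covariances.

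Given $O_i$, the variables $\psi^\circ(Z_{ijr})$ are centered. They coincide if they use the same stream and are independent otherwise. Hence they are uncorrelated with $\xi_i$ and across chains. By Lemma 1,

$$E\{LF^r\psi^\circ(Z_{ijr})\,LF^s\psi^\circ(Z_{ijs})\}=I\{\nu_i(r)=\nu_i(s)\}\,\langle h_L,F^{r+s+1}h_L\rangle.$$

Averaging over $i$ and summing over $r$ and $s$ gives (7). Covariances between different functionals follow by polarization.

Finally, let $\Sigma_K=\sum_{r<K}F^r$. By Lemma 1(c), $L\xi=LF^Kq+E(\mathcal S\Sigma_Kh_L\mid O)$. Regularity, applied to the functional $LF^K$, shows that the two terms have covariance $\langle F^Kh_L,\Sigma_Kh_L\rangle$. With (12) we get

$$\operatorname{var}(L\xi)=\operatorname{var}(LF^Kq)+\big\langle h_L,\{2F^K\Sigma_K+(1-F)\Sigma_K^2\}h_L\big\rangle.$$

Since $(1-F)\Sigma_K=1-F^K$, the operator in braces is $(1+F^K)\Sigma_K=\Sigma_{2K}$. This is (6). In case (ii), (6) follows directly from (12). □

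## A.4 Proof of Theorems 2 and 3

Lemma 5 gives $\hat W_L\to W_L$ in probability. The joint limit for fixed $m$ follows from Theorem 1 and the independence of the mean and the variance of a Gaussian sample.

Let $b_d$ be the sum of $\rho(r,s)$ over all $r,s<K$ with $r+s=d$. By (6) and (7),

$$W_L+B_L-V_L=\sum_{d<2K-1}(b_d-1)\langle h_L,F^{d+1}h_L\rangle-\operatorname{var}(LF^Kq).\tag{17}$$

For the staggered schedule, an even $d$ in this range receives one contribution equal to $1$, and an odd $d$ receives two contributions equal to $1/2$. Thus $b_d=1$, which proves (8).

Now let $m\to\infty$. The bound (16) is uniform in $j$, so we may use the expansion (5) with the sums stopped at $K$. Given the observed data, the variables $n^{-1/2}\sum_iL\varepsilon_{ij}$, $j\le m$, are independent, identically distributed and centered, with bounded fourth moments. Their conditional variance is an average of $n$ independent bounded variables, and its expectation tends to $B_L$. Their sample mean therefore tends to $0$ and their sample variance to $B_L$, in probability. Hence $n^{1/2}L(\hat\phi-\phi_0)\to N(0,V_L)$ and $\hat V_L\to W_L+B_L=V_L$. This proves Theorem 2.

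For Theorem 3, sufficiency of (9) follows from (17). For necessity, take the models of Sect. 6. By (10) and (17), exactness requires $\sum_d(b_d-1)z^{d+1}=0$ for all $z\in(0,1)$. The series converges because $0\le b_d\le d+1$, so all its coefficients vanish.

Since $\rho\ge0$ and $\rho(r,r)=1$, condition (9) for even $d$ forces $\rho(r,s)=0$ whenever $r\ne s$ have the same parity. Any three steps contain such a pair. If $\rho(r,s)=\rho_{|r-s|}$, condition (9) for odd $d$ reads $2(\rho_1+\rho_3+\dots+\rho_d)=1$. Thus $\rho_1=1/2$ and $\rho_3=\rho_5=\dots=0$. □

## A.5 Proof of Theorem 4

The functional $L_fv=E(f^\circ Dv)$ has the form (4), and by Lemma 1(a) its representer is $h_f$. Apply Lemma 4 at the last step, and then (15) and (16) with $k=K-1$. This gives

$$\begin{aligned}n^{1/2}(\hat f_j-Ef)={}&n^{-1/2}\sum_i\big[E\{f+\mathcal S(1-F)^{-1}h_f\mid O_i\}-Ef\big]\\&+n^{-1/2}\sum_i\Big\{f^\circ(Z_{ij0})+\sum_{r\ge1}\langle F^{r-1}h_f,\psi^\circ(Z_{ijr})\rangle\Big\}+o_P(1).\end{aligned}$$

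Joint normality and independence follow as in Sect. A.3.

In the second line, the terms with $r\ge1$ have limiting variance $\langle h_f,F(1-F)^{-1}h_f\rangle$. Their limiting covariance with the term involving $f^\circ$ is $\rho(0,1)\langle h_f,h_f\rangle=\langle h_f,h_f\rangle/2$. The total variance is therefore

$$E(f^\circ)^2+\langle h_f,\{1+F(1-F)^{-1}\}h_f\rangle=E(f^\circ)^2+\langle h_f,(1-F)^{-1}h_f\rangle.\qquad\square$$

## A.6 Proof of Theorem 5

We use Sudakov minoration for independent random signs $\epsilon_i$ (Talagrand 2021, Sect. 6.4). It states that if $\mathcal T\subset\mathbb R^n$ is a finite set whose points have coordinates bounded by $b$ and mutual Euclidean distances at least $u$, then

$$E\max_{t\in\mathcal T}\sum_i\epsilon_it_i\ge c\min\{u(\log|\mathcal T|)^{1/2},u^2/b\},\tag{18}$$

with a universal constant $c$.

The effect of the covariate on the score is

$$w=S^F_{\rm eff}(T,\Delta,1)-S^F_{\rm eff}(T,\Delta,0)=\Delta-\int_0^T\{\exp(\beta_0)(1-e)+e\}\,dA_0.$$

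Choose $0<a_0<\min\{1,A_0(\tau)\}$ such that $w\ge1/2$ whenever $\Delta=1$ and $A_0(T)\le a_0$. Let $J=\lfloor n^{1/2}\rfloor$ and $\gamma=a_0/J$. Take a smooth, nonzero function $\chi\ge0$, supported in $(0,1)$, with $|\chi'|\le1/2$. For $\sigma\in\{0,1\}^J$, put

$$A_\sigma=A_0+\gamma\sum_{l=1}^J\sigma_l\,\chi(A_0/\gamma-l+1),\qquad\phi_\sigma=(\beta_0,A_\sigma,\theta_0).$$

Each $A_\sigma$ is continuously differentiable and strictly increasing, and $\|A_\sigma-A_0\|_\infty\le\gamma/4\le n^{-1/2}$. By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), for $J\ge8$ there are at least $2^{J/8}$ words $\sigma$ at mutual Hamming distances at least $J/8$. Any two of them satisfy

$$\int|A_\sigma-A_{\sigma'}|\,dA_0\ge(J/8)\gamma^2\int\chi\ge cn^{-1/2}.\tag{19}$$

Let $f_{i\sigma}=w_im^{-1}\sum_j\{X_{ij}(\phi_\sigma)-X_{ij}(\phi_0)\}$, so that

$$\mathbb G_n(\phi_\sigma)-\mathbb G_n(\phi_0)=n^{-1/2}\sum_i(f_{i\sigma}-Ef_{i\sigma}).$$

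For a subject with $X$ missing, the success probability $p_\sigma$ under (2) satisfies

$$\operatorname{logit}p_\sigma=\operatorname{logit}\theta_0+\Delta\beta_0-A_\sigma(T)\{\exp(\beta_0)-1\}.$$

Hence $|Ef_{i\sigma}|\le Cn^{-1/2}$. Since $\beta_0\ne0$, we also have $|p_\sigma-p_{\sigma'}|\ge c|A_\sigma(T)-A_{\sigma'}(T)|$.

The variable $\sum_j\{X_{ij}(\phi_\sigma)-X_{ij}(\phi_{\sigma'})\}$ is an integer of absolute value at most $m$, with conditional mean $m(p_\sigma-p_{\sigma'})$. Whatever the simulation scheme, it is therefore nonzero with conditional probability at least $|p_\sigma-p_{\sigma'}|$. The event times of subjects with $X$ missing have subdistribution $zs_0\,dA_0$. By (19), for two different selected words,

$$pr\{|f_{i\sigma}-f_{i\sigma'}|\ge1/(2m)\}\ge c_1n^{-1/2},$$

where $c_1>0$ does not depend on the scheme. By Chernoff's inequality, at least $c_1n^{1/2}/2$ subjects have such a difference, except with probability at most $\exp(-c_1n^{1/2}/8)$.

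Keep $\lfloor\exp(c_2n^{1/2})\rfloor$ of the words, where $0<c_2<\min(c_1,1)/20$, and let $\mathcal K_n$ be the corresponding set of parameters. By a union bound over pairs, with probability tending to one the vectors $(f_{i\sigma})_{i\le n}$ have mutual distances at least $cn^{1/4}$. Their coordinates are bounded. Applying (18) conditionally on these vectors gives

$$E\max_\sigma\Big|\sum_i\epsilon_if_{i\sigma}\Big|\ge cn^{1/2}.$$

Centering the $f_{i\sigma}$ changes the left side by at most $Cn^{-1/2}E|\sum_i\epsilon_i|\le C$. For centered summands, inserting random signs at most doubles the expected maximum (van der Vaart and Wellner 1996, Lemma 2.3.6). Thus

$$Q_n=\max_{\phi\in\mathcal K_n}|\mathbb G_n(\phi)-\mathbb G_n(\phi_0)|$$

satisfies $EQ_n\ge c_3>0$ for large $n$.

Changing one pair $(O_i,U_i)$ changes $Q_n$ by at most $Cn^{-1/2}$, so $\operatorname{var}(Q_n)\le C$ by the Efron–Stein inequality. The Paley–Zygmund inequality now gives

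$$pr(Q_n\ge c_3/2)\ge\frac{c_3^2}{4(c_3^2+C)}.\qquad\square$$
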